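\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\eps}{\varepsilon}
\newcommand{\En}{\mathbb E_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\hat}{\widehat}

\title{Near-Oracle Convergence Rates and Sharp Screening Thresholds\\ for Forward Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forward regression builds a linear model one covariate at a time and never removes a covariate. When false selections can occur, existing bounds on its squared prediction error are of order $s_0\log p/n$, however strong the $s_0$ nonzero coefficients are. This paper shows that false selections cost much less. For covariates with a well-conditioned covariance matrix, the squared error is at most of order $(s_0\log\log s_0+s_1\log p)/n$, where $s_1$ counts only the nonzero coefficients of order $\sqrt{\log p/n}$ or smaller. No $\beta$-min or irrepresentability condition is used, and the iterated logarithm cannot be removed. The signal strength that guarantees selection of every relevant covariate is shown to be of order $\sqrt{(s_0+\log p)/n}$. The main tool is a bound, free of $p$, on the number of models that forward regression can reach.

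\medskip\noindent\textbf{Keywords:} forward regression, oracle rate, sure screening, selection bias, sparsity.
\end{abstract}

\section{Introduction}

Forward regression starts from an empty model, repeatedly adds the covariate that most improves the fit, and stops when no improvement exceeds a threshold. The coefficients are those of least squares on the final model. This paper determines how much accuracy is lost because a covariate added by mistake is never removed.

Least squares on the $s_0$ relevant covariates has squared prediction error of order $s_0/n$. This is the oracle rate. Searching among $p$ covariates raises the worst-case error to roughly $s_0\log p/n$, but the worst case consists of coefficients at the edge of detectability. A good procedure should not pay $\log p$ for coefficients well above that edge. Whether forward regression does is unclear. It can make a number of false selections proportional to $s_0$ at any signal strength, and each is chosen with the help of the noise.

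Earlier analyses fall into two groups. The first excludes false selections. Under an irrepresentability condition, \cite{Tropp} and \cite{Zhang09} show that greedy selection picks only relevant covariates, and \cite{Zhang09} obtains the oracle rate for strong coefficients. The second group allows false selections and charges $\log p$ for each. It includes \cite{Wang}, \cite{IngLai}, \cite{ZhangRIP} and \cite{Somani}. The closest work is that of Kozbur \cite{K17,K20}, who assumes only a lower bound on sparse eigenvalues and proves that forward regression selects $O(s_0)$ covariates and has squared error $O(s_0\log p/n)$. Selection errors on particular designs are studied in \cite{Su} and \cite{KeWang}.

This paper works in Kozbur's setting and replaces $\log p$ by $\log(\Lambda\log s_0)$ for every coefficient above the detection level. Here $\Lambda$ is the largest eigenvalue of the correlation matrix of the covariates. A matching lower bound holds for every $\Lambda$. In particular, on well-conditioned designs the worst-case price of keeping mistakes is a factor of order exactly $\log\log s_0$.

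The main idea is to count the possible \emph{sets} of mistakes. A false covariate enters only if it is correlated with a combination of the true covariates and those selected before it. Recording the order of selection would take about $\log s_0$ bits per covariate. The proof shows that one sparse integer vector can stand in for all of these combinations, after which about $\log\log s_0$ bits per covariate suffice. The idea of combining the false selections into one signed sum comes from \cite{K17}, where it is used to bound their number. The other ingredients are the Rademacher--Menshov dyadic decomposition \cite{KS}, random sparsification in the manner of Maurey \cite{Pisier}, and an encoding in the style of Kleitman and Winston \cite{KW}. The lower bound adapts the Hilbert matrix example which shows that the Rademacher--Menshov inequality is sharp.

Forward-backward regression attains squared error of order $(s_0+s_1\log p)/n$, where $s_1$ is the number of weak coefficients \cite{FoBa}. So do some concave penalization methods \cite{Multi}. The Lasso does not, because its error retains a factor $\log(p/s_0)$ even for strong signals \cite{Bellec}. On well-conditioned designs, the results below place forward regression within an iterated logarithm of the first class of methods. This agrees with the simulations in \cite{HTT}, where forward regression behaves much like best subset selection.

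Finally, forward regression is often used to screen covariates for a later analysis \cite{Wang,IngLai}, and then it matters that none of the relevant ones is lost. The bounds in \cite{K17} guarantee this for coefficients above $\sqrt{s_0\log p/n}$. On well-conditioned designs the sharp threshold turns out to be $\sqrt{(s_0+\log p)/n}$. Thus backward steps are worth little for prediction, but when $s_0$ is much larger than $\log p$ they are worth a great deal for screening.

\section{Framework}

The notation follows \cite{K17}. The observations $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, obey
$$y_i=x_i'\theta_0+\eps_i .$$
Write $\En$ for the average over $i$. The covariates are centered and scaled so that $\En[x_{ij}^2]=1$. The support of $\theta_0$ is $S_0$, and $s_0=|S_0|\ge1$. Covariates in $S_0$ are called \emph{true} and the others \emph{false}.

For $a,b\in\mathbb R^n$ put $\ip ab=\En[a_ib_i]$ and $\|a\|=\ip aa^{1/2}$. Norms with subscripts are the usual norms of coefficient vectors. Let $X$ be the design matrix, $X_j$ its columns, and $P_S$ the orthogonal projection onto the span of $\{X_j:j\in S\}$. The loss of a model is $\ell(S)=\|y-P_Sy\|^2$. Given a threshold $t>0$, the estimator is defined as follows, with ties broken arbitrarily.

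\begin{framed}
\centerline{Algorithm 1: Forward Regression}
\medskip
\noindent\textbf{Initialize} $\hat S=\emptyset$.

\noindent\textbf{While} some $j\notin\hat S$ has $\ell(\hat S)-\ell(\hat S\cup\{j\})>t$, add to $\hat S$ an index that maximizes this difference.

\noindent\textbf{Return} $\hat S$ and the least squares estimate $\hat\theta$ supported on $\hat S$.
\end{framed}

Let $\hat s=|\hat S|$. The prediction error norm is $\|X(\hat\theta-\theta_0)\|$. The \emph{forward path} is the nested sequence of models obtained when the additions continue without a threshold.

\section{Analysis of Forward Regression}

Let $G=\En[x_ix_i']$, and let $\varphi_{\min}(k)$ be the smallest eigenvalue among the submatrices $G_{SS}$ with $|S|\le k$. Fix numbers $\varphi\in(0,1]$, $\delta\ge0$ and $\Lambda\ge1$, and a positive semidefinite $p\times p$ matrix $\Sigma$ with $\lambda_{\max}(\Sigma)\le\Lambda$. Put
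$$K=\lceil 20000\,s_0/\varphi\rceil,\qquad L=1+\lceil\log_2K\rceil,\qquad s_1=\#\{j\in S_0:|\theta_{0j}|\le 2t^{1/2}/\varphi\}.$$
Numerical constants are not optimized. A dataset and a threshold are \emph{admissible} if
\begin{align}
&\varphi_{\min}(K)\ge\varphi,\qquad \max_{|S|\le 2K}\|(G-\Sigma)_{SS}\|_{\rm op}\le\delta,\label{design}\\
&t^{1/2}\ge 2\varphi^{-1}\|\En[x_i\eps_i]\|_\infty .\label{thr}
\end{align}

\begin{theorem}
Fix $S_0,\varphi,\delta,\Lambda$ and $\Sigma$. Let $\mathcal F$ be the collection of all sets $\hat S\cup S_0$ that Algorithm 1 can produce, as the data, the threshold and the nonzero values of $\theta_0$ range over admissible choices. Every member of $\mathcal F$ has at most $K$ elements, and for an absolute constant $C$,
\begin{equation}\label{count}
\log|\mathcal F|\le CK\left\{\log(\Lambda L/\varphi)+\varphi^{-2}\delta^2L^2\log p\right\}.
\end{equation}
Moreover, for every admissible dataset and threshold,
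\begin{equation}\label{err}
\|X(\hat\theta-\theta_0)\|\le 2\max_{M\in\mathcal F}\|P_M\eps\|+(2s_1t/\varphi)^{1/2}.
\end{equation}
\end{theorem}

Theorem 1 is deterministic. The bound on the size of the sets would by itself give only $\log|\mathcal F|=O(K\log p)$. To obtain rates, consider a sequence of datasets in which everything may depend on $n$ except the constants $\sigma$ and $\varphi$.

\medskip\noindent\textbf{Condition 1} [\textit{Disturbances}]. The dimension $p$ tends to infinity, and $\mathrm E[\exp(a'\eps)\mid X]\le\exp(\sigma^2a'a/2)$ for all $a\in\mathbb R^n$.

\medskip\noindent\textbf{Condition 2} [\textit{Design}]. There are nonrandom $\Sigma$, $\Lambda$ and $\delta$, with $\delta^2L^2\log p=O(1)$, for which \eqref{design} holds with probability $1-o(1)$.

\medskip\noindent\textbf{Condition 3} [\textit{Threshold}]. The threshold is nonrandom, $t=O(\log p/n)$, and \eqref{thr} holds with probability $1-o(1)$.

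\begin{theorem}
Under Conditions 1--3, $\hat s=O(s_0)$ with probability $1-o(1)$, and
$$\|X(\hat\theta-\theta_0)\|^2+\|\hat\theta-\theta_0\|_2^2=O_P\left(\frac{s_0\log\{\Lambda\log(3s_0)\}+s_1\log p}{n}\right).$$
\end{theorem}

Condition 1 allows heteroskedastic and dependent disturbances. Condition 3 is the threshold condition of \cite{K17}. Under Condition 1 it holds for $t=9\sigma^2\varphi^{-2}\log p/n$.

For a fixed design one may take $\Sigma=G$ and $\delta=0$. Condition 2 then asks only for a lower sparse eigenvalue bound. Since $\lambda_{\max}(G)\le p$ and $s_1\le s_0$, Theorem 2 contains the rate $s_0\log p/n$.

For a random design, $\Sigma$ is the population correlation matrix. Suppose the rows are independent and identically distributed sub-Gaussian vectors, with bounded sub-Gaussian norm, and the eigenvalues of $\Sigma$ are bounded away from zero and infinity. The standard deviation bound for sample covariance matrices \cite[Section 4.7]{Ver} and a union bound over $S$ give $\delta=O(\sqrt{s_0\log p/n})$. Condition 2 therefore holds if $s_0\log^2(3s_0)\log^2p=O(n)$, which permits $p$ to be much larger than $n$. If in addition $s_1=0$, the rate is $s_0\log\log(3s_0)/n$ and does not involve $p$.

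The next result concerns screening.

\begin{theorem}
Suppose Conditions 1--3 hold with $\Lambda=O(1)$. There is a constant $C$ such that
$$\min_{j\in S_0}|\theta_{0j}|\ge C\sqrt{(s_0+\log p)/n}$$
implies $S_0\subseteq\hat S$ with probability $1-o(1)$.
\end{theorem}

The term $\log p$ is needed already for orthogonal designs. The last theorem shows that the remaining terms in Theorems 2 and 3 are needed as well.

\begin{theorem}
There are absolute constants $c,C>0$ with the following property. Let $s_0\to\infty$, let $\Lambda\ge1$ depend arbitrarily on $s_0$, and let $p\ge C\Lambda s_0\log^2s_0$ and $n>2p$. Let the $\eps_i$ be independent standard normal variables. Each statement below holds for some sequence of fixed designs for which all eigenvalues of $G$ lie in $[c,C\Lambda]$.

\smallskip\noindent{\rm(a)} There is a vector $\theta^*$ with at most $s_0$ nonzero entries, all in $[1,C]$, such that if $\theta_0=B\theta^*$ with $B\ge C\sqrt{p/n}\,\log s_0$, then with probability $1-o(1)$ every model $T$ on the forward path satisfies
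$$\|P_Ty-X\theta_0\|^2\ge c\,s_0\log(\Lambda\log s_0)/n .$$

\noindent{\rm(b)} There is a vector $\theta_0$ with at most $s_0$ nonzero entries, all at least $c\sqrt{s_0\log(2\Lambda)/n}$, such that with probability $1-o(1)$, Algorithm 1 omits a true covariate for every $t\ge9\log p/n$.
\end{theorem}

Part (a) holds for arbitrarily strong signals and for every stopping rule. The omission in part (b) cannot be repaired by pruning $\hat S$ afterwards. Taking $\Lambda=1$ shows that $\log\log s_0$ in Theorem 2 and $s_0$ in Theorem 3 are sharp. Taking $\Lambda=s_0$ and $p$ polynomial in $s_0$ shows that under a lower eigenvalue bound alone, neither the rate $s_0\log p/n$ nor the screening threshold $\sqrt{s_0\log p/n}$ can be improved.

\section{Proof of Theorem 1}

The proof has seven steps. Step 1 is an inequality about the coefficients. Steps 2 and 3 use it to bound the model size and the error. Step 4 summarizes the path by a system of vectors with small total squared length, and Step 5 compresses that system into one sparse integer vector. Step 6 recovers the selected set from a short message, and Step 7 counts the messages.

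Throughout, fix an admissible dataset and threshold, and write $\theta=\theta_0$ and $z=\En[x_i\eps_i]$.

\subsection*{Step 1}

For $i\in\mathbb Z$ define
$$w_i=\max_{U\subseteq S_0}\frac{2^i\|\theta_U\|_1}{4^i+\|\theta_U\|_2^2},\qquad A_i=2^{-i}\max\{\|\theta_U\|_1:U\subseteq S_0,\ \|\theta_U\|_2\le2^i\}.$$
This step shows that
\begin{equation}\label{hardy}
\sum_i w_i^2\le192\,s_0 .
\end{equation}

Rank the nonzero $|\theta_j|$ as $b_1\le\dots\le b_{s_0}$. Let $n_i$ be the largest $r\ge0$ with $b_1^2+\dots+b_r^2\le4^i$. Put $m_i=n_i-n_{i-1}$, so that $\sum_im_i=s_0$.

Suppose $\|\theta_U\|_2\le2^i$ and $U$ has $r$ elements of rank above $n_i$. Then $b_{n_i+1}^2+\dots+b_{n_i+r}^2\le4^i$, which forces $r\le m_{i+1}$. By Cauchy--Schwarz, these elements contribute at most $2^i\sqrt{m_{i+1}}$ to $\|\theta_U\|_1$. The ranks in $(n_{l-1},n_l]$ contribute at most $2^l\sqrt{m_l}$. Hence
$$A_i\le\sqrt{m_{i+1}}+\sum_{l\le i}2^{l-i}\sqrt{m_l},$$
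and the triangle inequality in $\ell_2(\mathbb Z)$ gives $\sum_iA_i^2\le9s_0$.

Now take any $U$, and let $l\ge i$ be the smallest integer with $\|\theta_U\|_2\le2^l$. The denominator in $w_i$ is at least $4^{l-1}$, so the ratio is at most $4\cdot2^{i-l}A_l$. Thus $w_i^2\le16\sum_{l\ge i}4^{i-l}A_l^2$. Summing over $i$ proves \eqref{hardy}.

\subsection*{Step 2}

This step bounds $\hat s$. Bounds of order $s_0$ are known \cite{ZhangRIP,K17}, but Step 4 needs the finer information in \eqref{gain} below.

Let $T_k$ be the model after $k$ additions. Put $m=\min(\hat s,K-s_0)$, $M=S_0\cup T_m$ and $\nu=\|P_M\eps\|$. By admissibility,
\begin{equation}\label{nu}
\nu^2=z_M'G_{MM}^{-1}z_M\le(m+s_0)t/4\le Kt/4 .
\end{equation}
Write $r_k=y-P_{T_k}y=Xh_k+\eps$, where $h_k$ is $\theta$ minus the least squares estimate on $T_k$. For $k<m$, let $j_k$ be the index added to $T_k$, and let $g_k=\ell(T_k)-\ell(T_{k+1})>t$. The vectors $r_k-r_{k+1}$ are mutually orthogonal, with squared norms $g_k$.

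Adding $j\notin T_k$ lowers the loss by $\ip{X_j}{r_k}^2/\|X_j-P_{T_k}X_j\|^2$, and the denominator lies in $[\varphi,1]$. Therefore
$$\max_j|\ip{X_j}{r_k}|\le\sqrt{g_k},\qquad|\ip{X_{j_k}}{r_k}|\ge\sqrt{\varphi g_k}.$$
Since $\ip{X_j}{r_k}=(Gh_k)_j+z_j$ and $|z_j|\le\frac12\sqrt{\varphi g_k}$, it follows that
\begin{equation}\label{signal}
|(Gh_k)_{j_k}|\ge\tfrac12\sqrt{\varphi g_k}.
\end{equation}

Let $D_k=\ell(T_k)-\|\eps\|^2$. This sequence is decreasing, and $D_k\ge\ell(M)-\|\eps\|^2=-\nu^2$ for $k\le m$. With $U=S_0\setminus T_k$, the normal equations give, as in \cite{SSZ},
$$D_k+\varphi\|\theta_U\|_2^2\le D_k+\|Xh_k\|^2=2\ip{r_k}{Xh_k}=2\sum_{j\in U}\theta_j\ip{X_j}{r_k}\le2\|\theta_U\|_1\sqrt{g_k}.$$
By the definition of $w_i$, this yields
\begin{equation}\label{gain}
4^{i-1}\varphi<D_k\le4^i\varphi\quad\Longrightarrow\quad\frac{4^i\varphi}{g_k}\le\frac{64\,w_i^2}{\varphi}.
\end{equation}

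Let $m^+$ be the number of $k<m$ with $D_k>0$, and set aside the last of these steps. Among the others, the gains $g_k$ with $D_k\in(4^{i-1}\varphi,4^i\varphi]$ add up to at most $4^i\varphi$. So \eqref{gain} and \eqref{hardy} give $m^+\le1+12288\,s_0/\varphi$.

The remaining steps start from $D_k\le0$, so $(m-m^+)t\le\nu^2\le(m+s_0)t/4$. Hence $m+s_0\le\frac43(m^++s_0)<K$. It follows that $m=\hat s$, that $M=S_0\cup\hat S$, and that $|M|\le K$.

\subsection*{Step 3}

This step proves \eqref{err}. Let $U=S_0\setminus\hat S$, and let $\tilde\theta$ be the least squares estimate on $M$. Then $\|X(\tilde\theta-\theta)\|=\nu$. At termination $|\ip{X_j}{r_{\hat s}}|\le\sqrt t$ for every $j$, so
$$\varphi\|\tilde\theta_U\|_2^2\le\|X(\tilde\theta-\hat\theta)\|^2=\ip{r_{\hat s}}{X(\tilde\theta-\hat\theta)}\le\sqrt{|U|t}\,\|\tilde\theta_U\|_2 .$$
Consequently
\begin{equation}\label{stop}
\|\tilde\theta_U\|_2^2\le|U|t/\varphi^2,\qquad\|X(\tilde\theta-\hat\theta)\|^2\le|U|t/\varphi .
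\end{equation}
The definition of $s_1$ and the bound $\|\tilde\theta-\theta\|_2^2\le\nu^2/\varphi$ give
$$4(|U|-s_1)t/\varphi^2\le\|\theta_U\|_2^2\le2|U|t/\varphi^2+2\nu^2/\varphi .$$
Thus $|U|t/\varphi\le2s_1t/\varphi+\nu^2$. Together with \eqref{stop}, this shows that $\|X(\hat\theta-\theta)\|\le2\nu+(2s_1t/\varphi)^{1/2}$.

\subsection*{Step 4}

Put $R=13L/\varphi$. This step constructs finitely many vectors $u_I$, supported on $M$, such that
\begin{equation}\label{ell}
\sum_I\|u_I\|_2^2\le KR^2,\qquad\sum_If(u_I)^2\ge\frac{16f(h_k)^2}{\varphi g_k}
\end{equation}
for every linear functional $f$ and every $k<\hat s$.

The construction uses dyadic blocks. Given an ordered list of at most $K$ items, and $b\in\{0,\dots,L-1\}$, partition the list into consecutive blocks of length $2^b$, the last possibly shorter. Every initial segment of the list is a disjoint union of at most $L$ blocks from these $L$ partitions.

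Divide the steps $0\le k<\hat s$ into intervals, called phases. For each $i$, the steps with $D_k>Kt$ and $4^{i-1}\varphi<D_k\le4^i\varphi$ form a phase $J$, with $E_J=4^i\varphi$. The steps with $D_k\le Kt$ form a final phase, with $E_J=Kt$. Discard empty phases and let $\tau_J=\min_{k\in J}g_k$. By \eqref{gain}, \eqref{hardy} and $g_k>t$,
\begin{equation}\label{phases}
\sum_JE_J/\tau_J\le12288\,s_0/\varphi+K\le2K .
\end{equation}

Since $\|Xh_k+P_M\eps\|^2=D_k+\nu^2$, inequality \eqref{nu} gives $\|Xh_k\|^2\le2D_k+4\nu^2\le3E_J$ for $k\in J$. The gains of all steps in $J$ except the last add up to at most $E_J+\nu^2\le2E_J$.

Set $d_k=h_k$ for the first $k$ in $J$, and $d_k=h_k-h_{k-1}$ for the others. For a dyadic block $I$ of $J$, set $d_I=\sum_{k\in I}d_k$. In any one of the $L$ partitions, the first block has $\|Xd_I\|^2\le3E_J$. By orthogonality of the increments, the values of $\|Xd_I\|^2$ for the other blocks add up to at most $2E_J$. Hence the dyadic blocks of $J$ satisfy $\sum_I\|d_I\|_2^2\le5LE_J/\varphi$. Define
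$$u_I=4\{L/(\varphi\tau_J)\}^{1/2}d_I .$$
The first inequality in \eqref{ell} follows from \eqref{phases}. The second follows from Cauchy--Schwarz, because $h_k$ is a sum of at most $L$ of the vectors $d_I$ from its phase, and $\tau_J\le g_k$.

\subsection*{Step 5}

Order $M$ by listing $S_0$ first and then the false covariates in their order of selection. Denote this order by $\prec$. For a false $j\in M$ define
$$f_j(h)=\sum_{i\prec j}\Sigma_{ji}h_i,\qquad\pi_j=\sum_{i\prec j}\Sigma_{ji}^2 .$$
If $j=j_k$, then $h_k$ is supported on the predecessors of $j$, so $f_j(h_k)=(\Sigma h_k)_j$. Call $j$ \emph{regular} if $|f_j(h_k)|\ge\frac14\sqrt{\varphi g_k}$, and \emph{spurious} otherwise.

For spurious $j$, \eqref{signal} gives $|((G-\Sigma)h_k)_j|\ge\frac14\sqrt{\varphi g_k}$, and then \eqref{ell} gives $\sum_I((G-\Sigma)u_I)_j^2\ge1$. Summing over $j$ and using \eqref{design} shows that
\begin{equation}\label{spur}
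\#\{\text{spurious }j\}\le\delta^2KR^2 .
\end{equation}
For regular $j$, \eqref{ell} and Cauchy--Schwarz give
\begin{equation}\label{reg}
\sum_If_j(u_I)^2\ge1,\qquad\pi_j\ge1/(KR^2).
\end{equation}

Put $\alpha=1/(2RL^2)$. Say that a vector $\zeta$ \emph{misses} a regular index $j$ if both $\pi_j<\alpha^2/L$ and $|f_j(\zeta)|<\alpha$. The claim of this step is that some integer vector $\zeta$ supported on $M$ satisfies
\begin{equation}\label{zeta}
\|\zeta\|_1\le4K/L,\qquad\|\zeta\|_2^2\le4K,\qquad\#\{\text{missed }j\}\le8K/L .
\end{equation}

To prove it, keep the data fixed and let $\xi=(RL)^{-1}\sum_IZ_Iu_I$, where the $Z_I$ are independent standard normal variables. Given $\xi$, obtain $\zeta$ by rounding the coordinates independently to one of their two neighboring integers, with probabilities chosen so that $\mathrm E[\zeta\mid\xi]=\xi$. Each rounding has variance at most $1/4$ and preserves the expected absolute value. Since $\mathrm E\|\xi\|_2^2\le K/L^2$,
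$$\mathrm E\|\zeta\|_1=\mathrm E\|\xi\|_1\le K/L,\qquad\mathrm E\|\zeta\|_2^2\le K/L^2+K/4\le K .$$
For regular $j$, the variable $f_j(\xi)$ is normal with standard deviation at least $1/(RL)$. So $|f_j(\xi)|<2\alpha$ with probability at most $1/L$. If $\pi_j<\alpha^2/L$, Chebyshev's inequality shows that $|f_j(\zeta-\xi)|>\alpha$ with probability at most $1/(4L)$. The expected number of missed indices is therefore at most $2K/L$. By Markov's inequality each bound in \eqref{zeta} fails with probability at most $1/4$, which proves the claim. Fix such a $\zeta$.

\subsection*{Step 6}

This step gives a decoder which recovers $M$ from a message. The decoder knows $S_0$, $\Sigma$ and $\varphi$, and nothing about the data. For a set $B$ put
$$\pi_B(j)=\sum_{i\in B}\Sigma_{ji}^2,\qquad N(B)=B\cup\{j:\pi_B(j)\ge1/(KR^2)\}.$$

The message has two parts. The first is a list of \emph{hints}. There is one hint for each $j\in M$ which is spurious, is missed, or has $\zeta_j\ne0$, and the hints are listed in the order $\prec$. A hint states whether $j$ is spurious, gives the integer $\zeta_j$, and gives an address for $j$. The address of a spurious index is the index itself. Any other address is the position of $j$ in the increasing enumeration of $N(B)$, where $B$ is the decoder's set at the time the hint is read. The second part of the message is the sequence of correct answers to the questions that the decoder asks.

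The decoder starts with $B=S_0$ and $v=0\in\mathbb R^p$, and it uses the following subroutine.
\begin{quote}
\emph{Explore.} While there is an index $j\notin B$, not asked about before, with $\pi_B(j)\ge\alpha^2/L$ or $|v_j|\ge\alpha$, take the smallest such index and ask whether $j\in M$. If so, add it to $B$.
\end{quote}
The decoder first explores. Then, for each hint in turn, it adds the hinted index $j$ to $B$, adds $\zeta_j$ times the $j$th column of $\Sigma$ to $v$, and explores again. At all times $S_0\subseteq B\subseteq M$.

The claim is that at the end of each exploration, $B$ contains all predecessors of the next hinted index, and $B=M$ if no hint remains. Argue by induction on the number of hints read. If the claim fails, let $j$ be the first element of $M\setminus B$ in the order $\prec$. By the induction hypothesis, $j$ comes after every hinted index read so far. It also comes before every unread one. Therefore $v_j=f_j(\zeta)$. The index $j$ is false and not hinted, so it is regular and not missed. All its predecessors lie in $B$, so $\pi_B(j)\ge\pi_j$. Thus $\pi_B(j)\ge\alpha^2/L$ or $|v_j|\ge\alpha$. The decoder must then have asked about $j$ and added it to $B$, a contradiction.

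The claim and \eqref{reg} show that each hinted index which is not spurious lies in $N(B)$ when its hint is read. So the addresses are well defined, and the decoder ends with $B=M$.

\subsection*{Step 7}

It remains to count the messages. For $|B|\le K$ one has $\sum_j\pi_B(j)\le K\Lambda^2$. Hence $|N(B)|\le2K^2R^2\Lambda^2$, and at most $K\Lambda^2L/\alpha^2$ indices satisfy $\pi_M(j)\ge\alpha^2/L$.

Each value taken by $v$ has the form $\Sigma\zeta_Q$, where $\zeta_Q$ is $\zeta$ set to zero outside an initial segment $Q$ of $M$. With $I$ now ranging over the dyadic blocks of $M$,
$$\sum_{j=1}^p\max_Q(\Sigma\zeta_Q)_j^2\le L\sum_I\|\Sigma\zeta_I\|_2^2\le L^2\Lambda^2\|\zeta\|_2^2\le4KL^2\Lambda^2 .$$
So at most $4KL^2\Lambda^2/\alpha^2$ indices ever satisfy $|v_j|\ge\alpha$. In total the decoder asks at most $5KL^2\Lambda^2/\alpha^2=20K\Lambda^2R^2L^6$ questions, and at most $K$ answers are positive. After padding with negative answers, the number of possible answer sequences is at most $(20e\Lambda^2R^2L^6)^K$.

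There are at most $K$ hints. Their number and types can be chosen in at most $2^{K+1}$ ways. Their integers have absolute values adding up to at most $K$, so they can be chosen in at most $2^K\binom{2K}{K}\le8^K$ ways. By \eqref{zeta}, at most $12K/L$ hints are not spurious. Using \eqref{spur} for the others,
$$|\mathcal F|\le(20e\Lambda^2R^2L^6)^K\cdot2^{K+1}8^K\cdot(2K^2R^2\Lambda^2)^{12K/L}\cdot p^{\,\delta^2KR^2}.$$
Since $\log K\le L$ and $R=13L/\varphi$, taking logarithms gives \eqref{count}. \qed

\section{Proof of Theorems 2 and 3}

For Theorem 2, condition on $X$ and fix $M$ with $|M|\le K$. The unit sphere of the range of $P_M$ has a $1/2$-net with at most $5^K$ points. Condition 1 then gives
$$\mathrm P\left(n\|P_M\eps\|^2>8\sigma^2u\mid X\right)\le5^Ke^{-u}.$$
The family $\mathcal F$ is nonrandom, so $\max_{M\in\mathcal F}\|P_M\eps\|^2=O_P((K+\log|\mathcal F|)/n)$. By \eqref{count} and Condition 2, $K+\log|\mathcal F|=O(s_0\log\{\Lambda\log(3s_0)\})$. The prediction bound follows from \eqref{err}. The coefficient bound follows because $\hat\theta-\theta_0$ has at most $K$ nonzero entries.

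For Theorem 3, note that $\delta\to0$. So for large $n$, every $\Sigma_{MM}$ with $|M|\le K$ has its eigenvalues in $[\lambda,\Lambda]$, where $\lambda=\varphi/2$. Constants in the rest of this section may depend on $\sigma$, $\varphi$ and the bound on $\Lambda$. Let $e_j$ be the $j$th coordinate vector, and let
$$\mathcal V_j=\{0\}\cup\{\Sigma_{MM}^{-1}e_j:\ j\in M,\ |M|\le K\},$$
with each vector extended by zeros to $\mathbb R^p$. This set lies in the ball of radius $1/\lambda$. Its Euclidean covering numbers satisfy
\begin{equation}\label{cover}
\log\mathcal N(\mathcal V_j,a)\le CK\log^2(C/a),\qquad0<a\le1/\lambda .
\end{equation}

To see this, put $A=I-\Sigma/\Lambda$ and $\kappa=a\lambda/(2\Lambda)$. On vectors supported on $M$, the map $v\mapsto(e_j/\Lambda+Av)_M$ is a contraction with factor $q=1-\lambda/\Lambda$ and fixed point $\Sigma_{MM}^{-1}e_j$. Start from $v^0=0$. To obtain $v^{l+1}$, round each coordinate of $e_j/\Lambda+Av^l$ toward zero to a multiple of $\kappa/\sqrt K$, and then restrict to $M$. By induction,
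$$\|v^l\|_2\le1/\lambda,\qquad\|v^l-\Sigma_{MM}^{-1}e_j\|_2\le q^l/\lambda+\kappa\Lambda/\lambda .$$
The last expression is at most $a$ after $C\log(C/a)$ iterations. The vector $e_j/\Lambda+Av^l$ has norm at most $2/\lambda$, so at most $4K/(\lambda\kappa)^2$ of its coordinates survive the rounding. The restriction to $M$ keeps at most $K$ of them. Given $v^l$, there are therefore at most $\{4e/(\lambda\kappa)^2\}^K$ possible values of $v^{l+1}$ as $M$ varies. This proves \eqref{cover}.

Dudley's inequality \cite[Theorem 8.1.6]{Ver} states that if the increments of a process on $\mathcal V$ have sub-Gaussian norm at most $b\|v-w\|_2$, then with probability at least $1-2e^{-u^2}$ its oscillation is at most
$$Cb\left\{\int_0^\infty\sqrt{\log\mathcal N(\mathcal V,a)}\,da+u\,\mathrm{diam}(\mathcal V)\right\}.$$
Conditionally on a design satisfying \eqref{design}, this applies to $v\mapsto v'z$ on $\mathcal V_j$ with $b=C/\sqrt n$, because differences have at most $2K$ nonzero entries. Take $u=\sqrt{2\log p}$ and a union bound over $j$. With probability $1-o(1)$,
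\begin{equation}\label{sup}
\max_{|M|\le K}\|\Sigma_{MM}^{-1}z_M\|_\infty\le C\sqrt{(s_0+\log p)/n}.
\end{equation}

Now take $M=S_0\cup\hat S$ and $\tilde\theta$ as in Step 3. The normal equations give
$$(\tilde\theta-\theta_0)_M=\Sigma_{MM}^{-1}z_M+\Sigma_{MM}^{-1}(\Sigma-G)_{MM}(\tilde\theta-\theta_0)_M .$$
By \eqref{nu}, the last term has Euclidean norm at most $C\delta\sqrt{Kt}=O(\sqrt{s_0/n})$. So \eqref{sup} gives $\|\tilde\theta-\theta_0\|_\infty=O(\sqrt{(s_0+\log p)/n})$. If $S_0\setminus\hat S$ is not empty, \eqref{stop} shows that it contains an index with $|\tilde\theta_j|\le\sqrt t/\varphi$. For that index $|\theta_{0j}|=O(\sqrt{(s_0+\log p)/n})$, which contradicts the hypothesis when its constant is large enough. \qed

\section{Proof of Theorem 4}

Both constructions use groups of false covariates which are tied in the absence of noise. The signal forces the selection of one member from each group, and the noise decides which.

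This section uses the Euclidean inner product $a'b$ and norm $|a|$. Covariates are built from orthonormal vectors orthogonal to the constant vector, which is possible because $n>2p$. They have norms between $1$ and $5$, and are rescaled to norm $\sqrt n$ at the end. Rescaling does not affect the algorithm. Further orthonormal false covariates, orthogonal to everything else, bring the total to $p$.

Let $Q$ be the projection onto the orthogonal complement of the current model. The \emph{score} of an unselected covariate $x$ for a response $y$ is $|x'Qy|/|Qx|$. The algorithm adds a covariate of largest score, provided that this score exceeds $\sqrt{nt}$. With probability $1-o(1)$ the projection of $\eps$ onto the span of all covariates has norm at most $2\sqrt p$, and then the noise changes no score by more than $2\sqrt p$. Recall also that the maximum of $D\ge2$ independent standard normal variables has variance at most $1$ and mean between $c\sqrt{\log D}$ and $\sqrt{2\log D}$.

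Steps 1--3 prove part (a), and Step 4 proves part (b).

\subsection*{Step 1}

This step defines the design for part (a). Put
$$N=\lfloor s_0/2\rfloor,\qquad H_r=\sum_{u=1}^r\frac1u,\qquad\rho=\frac1{10},\qquad\eta=\frac{\rho}{H_N},\qquad D=\lceil\Lambda H_N^2\rceil .$$
Let $\kappa(u)=1/(u+1)$ for $u\ge0$, and $\kappa(u)=1/u$ for $u<0$. Hilbert's inequality says that a matrix with off-diagonal entries $1/(k-j)$ and zero diagonal has operator norm at most $\pi$. The kernel $\kappa$ differs from that one by a sequence with absolute sum $2$. So the matrix $(\kappa(k-j))$ has norm at most $\pi+2$.

Take orthonormal vectors $a_k,b_k$ for $k\le N$, and $l_j,e_{jd}$ for $j\le N/2$ and $d\le D$. Set $b_0=0$. The true covariates are
$$u_k=a_k-\tfrac\rho2b_{k-1},\qquad v_k=\rho b_k-a_k,\qquad k\le N .$$
The false covariates of group $j$ are
$$f_{jd}=\eta\Big(\sum_{k=1}^N\kappa(k-j)b_k-a_j+l_j\Big)+e_{jd},\qquad d\le D .$$

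One has $b_k=\rho^{-1}\sum_{i\le k}2^{i-k}(u_i+v_i)$ and $a_k=u_k+\frac\rho2b_{k-1}$. So the first $k$ pairs of true covariates span the first $k$ pairs $(a_i,b_i)$, and the singular values of the matrix $V$ of true covariates lie between positive absolute constants.

Consider a combination with coefficient vector $\alpha$ on the true covariates and $(\gamma_{jd})$ on the false ones, and put $\Gamma_j=\sum_d\gamma_{jd}$. Its squared norm is
$$|V\alpha+\eta W\Gamma|^2+\eta^2\|\Gamma\|_2^2+\|\gamma\|_2^2,$$
where $W$ has norm at most $\pi+3$. This is at least $c(\|\alpha\|_2^2+\|\gamma\|_2^2)$. It is at most $C\Lambda(\|\alpha\|_2^2+\|\gamma\|_2^2)$, because $\|\Gamma\|_2^2\le D\|\gamma\|_2^2$ and $\eta^2D\le\Lambda$. The eigenvalue bounds follow.

The signal is a multiple of $\mu=\sum_k(b_k+\omega_ka_k)$, with numbers $\omega_k\in[0.97\rho,1.02\rho]$ chosen in the next step. By the formulas for $a_k$ and $b_k$, the coefficients of $\mu$ on the normalized true covariates lie in $[1,C]$. They form the vector $\theta^*$.

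\subsection*{Step 2}

This step follows the algorithm on the response $\mu$, for large $N$. For $i\le N/2$, say that the model is in \emph{state $i$} if it consists of $u_k$, $v_k$ and one false covariate $f_{kd_k}$ for each $k<i$. The claim is that from state $i$ the algorithm adds a member of group $i$, then $u_i$, and then $v_i$. Apart from ties within group $i$, each choice wins by a margin of at least $c\eta$.

In state $i$ the residual is
$$r=\sum_{k\ge i}(h_kb_k+\omega_ka_k)-\sum_{j<i}\gamma_j(\eta l_j+e_{jd_j}),\qquad h_k=1-\eta\sum_{j<i}\kappa(k-j)\gamma_j ,$$
where $\gamma_j$ is the fitted coefficient of $f_{jd_j}$. For $j\le N/2$ put $\Phi_j=\eta\sum_{k\ge i}\kappa(k-j)h_k$. The normal equations say that $(1+\eta^2)\gamma_j=\Phi_j$ for $j<i$. Hence $\|\gamma\|_\infty\le\rho\|h\|_\infty$ and $\max_k|h_k-1|\le\rho\|\gamma\|_\infty$. It follows that
$$|h_k-1|\le1/99,\qquad0.98\rho\le\Phi_i\le1.02\rho .$$
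The equations for $h$ and $\gamma$ involve neither the $\omega_k$ nor the $d_j$. One may therefore define $\omega_i=(1-\frac32\eta)\Phi_i$, with $\Phi_i$ computed in state $i$. Put $\omega_k=\rho$ for $k>N/2$.

Next compare the groups. For $j<i$, a termwise comparison gives $0<\Phi_j\le\Phi_i-\eta h_i/2$. For $j=i+q$ with $q\ge1$, write $\tilde h_u=h_{i+u-1}$. Then
$$\frac{\Phi_i-\Phi_j}{\eta}=\sum_{u\le q}\tilde h_u\Big(\frac1u+\frac1{q+1-u}\Big)-\sum_{u>q}\tilde h_u\Big(\frac1{u-q}-\frac1u\Big)\ge\Big(2\cdot\frac{98}{99}-\frac{100}{99}\Big)H_q\ge0.9 .$$
Also $\Phi_j\ge-\frac2{99}\eta H_q\ge-0.03\rho$, since $N-j+1\ge q$. Thus $|\Phi_j|\le\Phi_i-0.49\eta$ for all $j\ne i$.

For an unselected false covariate, $f_{jd}'r$ equals $\gamma_j$ if $j<i$, and $\Phi_j-\eta\omega_j$ if $j\ge i$. Moreover $1\le|Qf_{jd}|\le1+O(\eta^2)$. The scores in state $i$ are therefore as follows.
\begin{itemize}
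\item Members of group $i$ have score $(1-\eta+O(\eta^2))\Phi_i$.
\item Every other false covariate has score at most $\Phi_i-0.38\eta\le(1-3\eta)\Phi_i$.
\item Since $Qu_i=a_i$, the covariate $u_i$ has score $\omega_i=(1-\frac32\eta)\Phi_i$.
\item Every other unselected true covariate $x$ has $|Qx|\ge1$ and $|x'r|\le0.53\rho$.
\end{itemize}
So a member $f$ of group $i$ is added.

The residual becomes $r-\gamma_*Qf$, with $\gamma_*=(1+O(\eta))\Phi_i$. Since $u_i'Qf=-\eta$, the score of $u_i$ rises to $(1-\frac12\eta+O(\eta^2))\Phi_i$. For any other unselected false covariate $x$ one has $x'Qf=O(\eta^2)$, so its score is at most $(1-\eta+O(\eta^2))\Phi_i$. For the other true covariates $x'Qf=O(\eta)$, so their scores are at most $0.53\rho+O(\eta)$. Hence $u_i$ is added.

These two additions move the residual in orthogonal directions, by a total distance of at most $1.6\rho$. The vector $a_i$ now lies in the span of the model, so the score of $v_i$ is at least $h_i-1.6\rho>0.8$. Every other unselected covariate has norm at most $1.1$ and distance at least $1$ from that span. Its score is at most $1.02\rho+1.1\cdot1.6\rho<0.3$. Hence $v_i$ is added, and the claim is proved.

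\subsection*{Step 3}

Now let $y=\beta\mu+\eps$, with $\beta=B\sqrt n\ge C\sqrt p\log s_0$. For large $C$, the margins $c\eta\beta$ exceed $4\sqrt p$. So with probability $1-o(1)$ the forward path begins as in Step 2.

In state $i$, the members of group $i$ have equal values of $|Qf_{id}|$. Their inner products $f_{id}'Qy$ are positive and differ only through $e_{id}'\eps$. The selected index $d_i$ therefore attains $Z_i=\max_de_{id}'\eps$. The $Z_i$ are independent.

Let $F=\sum_{i\le N/2}f_{id_i}$. Then $F=w+\sum_ie_{id_i}$, where $w$ is nonrandom and $|w|\le C\eta\sqrt N$. By Chebyshev's inequality, with probability $1-o(1)$,
$$F'\eps/|F|\ge c\sqrt{N\log D}.$$
Every model $T$ containing all the $f_{id_i}$ satisfies $|P_Ty-\beta\mu|\ge|P_T\eps|\ge F'\eps/|F|$. Every earlier model on the path is orthogonal to $a_N$, so its error is at least $\beta\rho$, which also exceeds $c\sqrt{N\log D}$. Since $\log D\ge c\log(\Lambda\log s_0)$, squaring and dividing by $n$ proves part (a).

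\subsection*{Step 4}

For part (b), put $m=\lfloor(s_0-1)/2\rfloor$ and $D=\lceil2\Lambda\rceil$. Take orthonormal vectors $g$ and $a_i,b_i,l_i,e_{id}$ for $i\le m$ and $d\le D$. The true covariates are
$$u_i=a_i,\qquad v_i=b_i-4a_i,\qquad x_*=g+m^{-1/2}\sum_il_i,$$
and the false covariates are $f_{id}=b_i-3a_i+l_i+e_{id}$.

The eigenvalue bounds follow as in Step 1. In any linear combination, the coordinates along $g$ and the $e_{id}$ are the coefficients of $x_*$ and the $f_{id}$. The coordinates along the $l_i$ then control the group sums $\Gamma_i$, and those along $a_i,b_i$ control the remaining coefficients.

Let $Z_i=\max_de_{id}'\eps$, and set
$$y=\beta\sum_ib_i+\vartheta x_*+\eps,\qquad\beta=300\sqrt p,\qquad\vartheta=\tfrac13\sqrt m\,\mathrm EZ_1 .$$
Since $b_i=v_i+4u_i$, all true coefficients have the required size after rescaling.

Covariates with different indices $i$ are orthogonal. For the response $\sum_ib_i$, the scores within block $i$ are given in the following table.
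$$\begin{array}{l|ccc}
\text{selected from block }i&u_i&v_i&\text{unselected }f_{id}\\\hline
\text{nothing}&0&1/\sqrt{17}&1/\sqrt{12}\\
\text{one }f_{id}&1/2&1/\sqrt{420}&1/\sqrt{276}\\
\text{one }f_{id}\text{ and }u_i&-&\sqrt{2/3}&1/\sqrt{15}\\
\text{one }f_{id},\ u_i\text{ and }v_i&-&-&0
\end{array}$$
As long as at most one block is in one of the two middle rows, the score of $x_*$ is at most $m^{-1/2}$.

With probability $1-o(1)$, the term $\vartheta x_*+\eps$ changes each score by at most $4\sqrt p$. This is less than half of $\beta(1/\sqrt{12}-1/\sqrt{17})$. The path therefore treats the blocks one at a time, adding $f_{id_i}$, $u_i$ and $v_i$ in that order. As in Step 3, $e_{id_i}'\eps=Z_i$.

After these $3m$ additions,
$$Qx_*=g+\frac1{2\sqrt m}\sum_i(l_i-e_{id_i}),\qquad|Qx_*|^2=\frac32 .$$
By the choice of $\vartheta$,
$$x_*'Qy=\tfrac32\vartheta+(Qx_*)'\eps=g'\eps+\frac1{2\sqrt m}\sum_i\left(l_i'\eps-Z_i+\mathrm EZ_i\right).$$
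This variable has mean zero and variance at most $3/2$. The noise in the selected false covariates has cancelled the signal, and the score of $x_*$ is $O_P(1)$.

For a remaining $f_{id}$, the vector $Qf_{id}$ lies in the span of $l_i$, $e_{id}$ and $e_{id_i}$. With probability $1-o(1)$, the coordinates of $\eps$ along all the $l_i$, the $e_{id}$ and the added orthonormal covariates are at most $\sqrt{2\log p}$ in absolute value. Every remaining false covariate then has score at most
$$\vartheta/\sqrt m+\sqrt{6\log p}<3\sqrt{\log p}.$$
If $nt\ge9\log p$, the algorithm stops at this model or earlier, without selecting $x_*$. \qed

\section{Conclusion}

On well-conditioned designs, the mistakes of forward regression are confined to a family of $\exp\{O(s_0\log\log s_0)\}$ sets. For coefficients above the detection level, the procedure therefore comes within a factor $\log\log s_0$ of the oracle rate. It selects every true covariate once the coefficients exceed a multiple of $\sqrt{(s_0+\log p)/n}$. Both statements are sharp in the worst case. For random designs the proofs use $n$ of order at least $s_0\log^2s_0\log^2p$, and it remains open whether order $s_0\log p$ is enough.

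\end{document}
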